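\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tran}{^{\mathsf{T}}}
\newcommand{\bigO}{{\mathcal O}}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\SP}{\textup{\textsc{Sparse}}}
\newcommand{\GP}{\textup{\textsc{Regress}}}
\newcommand{\tS}{\tilde\Sigma}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{pro}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{rmk}[theorem]{Remark}

\title{Low-noise Gaussian process regression in the plane with separable
Mat\'ern kernels is as hard as solving sparse linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

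\begin{document}
\maketitle

\begin{abstract}
We ask whether low dimension and a standard translation-invariant kernel are enough to make Gaussian process regression fast. Fix any separable Mat\'ern kernel in any dimension $d\ge2$, for instance $e^{-|x^{(1)}|-|x^{(2)}|}$ in the plane. Allow $N$ arbitrary data points, with noise level and error tolerance inverse polynomial in $N$. We prove that computing the posterior mean is then equivalent, up to logarithmic factors, to solving a general polynomially conditioned linear system with $N$ nonzero entries. We know of no subquadratic algorithm for the latter. The hardness persists for data drawn from the model itself, even if one only needs certain local contrasts to within a fixed power of $N$ times their posterior standard deviation. We also give unconditional bounds. On suitable point sets, at low noise, matching the covariance matrix within a fixed power of $N$ requires $\Omega(N^2)$ entries in any sparse-precision or Vecchia approximation, and rank $\Omega(N)$ in any balanced hierarchically off-diagonal low-rank one. The hard point sets are strongly clustered. Some restriction on the noise is needed: for smoothness at least $\nu$ and noise variance at least $N^{1/2-\nu}$, a randomized method handles all point sets in nearly linearly many exact arithmetic operations.
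\end{abstract}

\section{Introduction}

In Gaussian process (GP) regression \cite{RW} one observes
\begin{equation}\label{model}
y_n=f(x_n)+\epsilon_n,\qquad n=1,\dots,N,
\end{equation}
at points $x_n\in[0,1]^d$. Here $f$ is a centered Gaussian field with covariance $k(x-x')$, and the $\epsilon_n$ are independent $\mathcal N(0,\sigma^2)$ errors. Write $K_{nl}=k(x_n-x_l)$ and $k_x=(k(x-x_n))_{n=1}^N$. The posterior mean at a target $x$ is
\begin{equation}\label{mean}
\mu(x)=k_x\tran\Sigma^{-1}y,\qquad \Sigma:=K+\sigma^2I .
\end{equation}

The equispaced Fourier (EFGP) method of Greengard, Rachh and Barnett \cite{GRB} evaluates \eqref{mean} for general translation-invariant kernels. With $M$ Fourier modes and $n_{\rm iter}$ conjugate gradient (CG) steps it costs $\bigO(N+n_{\rm iter}M\log M)$. Those authors propose it for spatial and spatio-temporal data, and point to preconditioning and high dimension as the remaining difficulties. They also remark that a separable kernel gives their system no Kronecker structure, since scattered points do not form a product set. One might hope that this is a technical nuisance, and that in two dimensions a better basis and preconditioner would give nearly linear cost for every standard kernel.

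We show that it is a real obstruction. Our subject is the \emph{separable Mat\'ern kernel}
\begin{equation}\label{sep}
k(x)=\prod_{l=1}^d \mathcal M_{\nu_l,\ell_l}(x^{(l)}),\qquad
\mathcal M_{\nu,\ell}(s)=\frac1{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-t}e^{-\nu s^2/(2\ell^2t)}\,dt ,
\end{equation}
with fixed $d\ge2$, smoothness parameters $\nu_l>0$ and length scales $\ell_l>0$. The integral is the usual Mat\'ern function, so that $\mathcal M_{1/2,1}(s)=e^{-|s|}$. Such products are a standard choice for computer experiments \cite{SWMW}, where the noise is zero or very small, and for space--time data.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l|c}
noise & task & cost for worst-case points & Theorem\\ \hline
$\sigma=N^{-\bigO(1)}$ & posterior mean & that of a general sparse system & \ref{t:main}\\
$\sigma=N^{-\bigO(1)}$ & contrasts, data from the model & at least that of a sparse system & \ref{t:model}\\
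$\sigma=N^{-\bigO(1)}$ & sparse precision or Vecchia factor & $\Omega(N^2)$ entries & \ref{t:struct}\\
$\sigma^2\ge N^{1/2-\nu}$ & posterior mean & $\tO(N)$ operations, randomized & \ref{t:easy}
\end{tabular}
\caption{Results for a fixed kernel \eqref{sep}, with $\nu=\min_l\nu_l$. The notation $\tO$ hides powers of logarithms.}
\label{tab}
\end{table}

\subsection{Prior work on the cost of GP regression in low dimensions}

For isotropic kernels there are many fast methods, among them hierarchical direct solvers \cite{AFGHO,MDHY,CS} and Vecchia's sparse factorization of the precision matrix \cite{Vec}. Sch\"afer et al.\ \cite{SSO,SKO} prove nearly linear complexity for elliptic Green's functions on evenly spread points. Angleitner, Faustmann and Melenk \cite{AFM} treat isotropic Mat\'ern kernels with $\nu+d/2$ an integer. They show that the inverse kernel matrix is hierarchically compressible whenever the separation of the points is at least inverse polynomial in $N$. The point sets built below satisfy that condition.

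For separable kernels, fast exact solvers are known on full and sparse grids \cite{CDT}. Fast matrix-vector products are available on scattered points \cite{LW}, but do not bound the number of iterations. Stein \cite{St05,St11} observed that separable covariances have ridges along the coordinate axes, because of which a distant observation can matter as much as a nearby one. We use these ridges as wires.

Lower bounds for kernel regression under the strong exponential time hypothesis \cite{BIS}, and for related Laplacian systems \cite{ACSS}, concern dimensions that grow with $N$. A different line of work reduces arbitrary linear equations to structured ones. Kyng and Zhang \cite{KZ}, building on Itai \cite{Itai}, do this for two-commodity Laplacians and planar trusses. We adopt their notion of hardness. Our encoding by vanishing marginal sums is a relative of their constructions, and of the universality of three-way tables \cite{DO}. The new difficulty is that we may choose only the \emph{locations}. All entries of the dense matrix $K$ are then dictated by one fixed kernel. We know of no earlier hardness result for regression with a fixed standard stationary kernel in a fixed dimension.

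\subsection{Our contribution}

Table~\ref{tab} summarizes the results. The main one, Theorem~\ref{t:main}, gives nearly linear reductions in both directions between two problems:
\begin{itemize}
\item regression with the kernel \eqref{sep} at arbitrary points, with inverse polynomial noise and tolerance;
\item general sparse linear systems with polynomially bounded condition number.
\end{itemize}
A system with $z$ nonzero entries can be solved by CG in $\bigO(z^2)$ exact operations, and the bit complexity obtained in \cite{PV} is larger. We know of no $\bigO(z^{2-c})$ algorithm with $c>0$. Any subquadratic method for the regression problem would supply one. A nearly linear method would in particular solve dense polynomially conditioned $n\times n$ systems in $\tO(n^2)$ operations. It also follows that the complexity exponent is the same for all $d\ge2$ and all smoothness parameters.

The difficulty does not come from implausible data or from unnecessary digits. Theorem~\ref{t:model} gives the same lower bound when $y$ is drawn from \eqref{model} and errors far above the posterior uncertainty are tolerated.

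Theorem~\ref{t:struct} needs no hypothesis about sparse solvers. It exhibits point sets on which, at low noise, the screening effect fails completely, and on which the usual sparse and off-diagonal low-rank formats need quadratic storage. This holds for every ordering of the points, and even if the format is only used as a preconditioner.

The lower bounds use tightly clustered points and noise $N^{-C}$ with a large constant $C$. They require two directions of finite smoothness, and do not apply to the isotropic Mat\'ern or squared-exponential kernels tested in \cite{GRB}.

\begin{rmk}[Conventions]
The symbols $C$ and $c$ denote positive constants that depend only on the kernel. Implied constants may also depend on the exponent $a$ introduced later. We count real arithmetic operations, including elementary functions, rounding and Gaussian random numbers. The two reductions in Theorem~\ref{t:main} are deterministic and need only logarithmically many digits.
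\end{rmk}

\subsection{Outline of this paper}

Section~\ref{s:weight} gives a sparse weight-space representation of \eqref{sep}. Section~\ref{s:enc} turns a matrix into a point set, and Section~\ref{s:var} estimates the resulting covariance matrix. Section~\ref{s:equiv} proves the complexity results, and Section~\ref{s:struct} the unconditional bounds. Open questions are in Section~\ref{s:conc}.

\section{Sparse factorization and the weight-space system}\label{s:weight}

Like EFGP, we approximate the kernel by an inner product of features obtained from the trapezoid rule. Our features are localized Gaussians of many widths, a standard device.

\begin{lem}[Sparse factorization]\label{l:fac}
Let $k$ be as in \eqref{sep}, $\nu=\min_l\nu_l$, $0<\eta<1/3$ and $L=2\log(1/\eta)$. There is a real feature map $\phi$ with
\[
|k(x-x')-\phi(x)\tran\phi(x')|\le C\eta,\qquad x,x'\in[0,1]^d .
\]
Each $\phi(x)$ has $L^{\bigO(1)}$ nonzero entries, computable in $L^{\bigO(1)}$ operations. For any $V\in(0,1]$, after $L^{\bigO(1)}/V$ suitable features are removed, the squares of the others sum to at most $L^{\bigO(1)}V^{2\nu}$ at each point of $[0,1]^d$.
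\end{lem}

\begin{proof}
Consider the $l$th factor and substitute $t=e^v$ in \eqref{sep}. On the strip $|\operatorname{Im}v|\le\pi/3$ the integrand is analytic. Its modulus is at most $\exp(\nu_l\operatorname{Re}v-\frac12e^{\operatorname{Re}v})$, uniformly in $s$. Hence the trapezoid rule with step $c/L$, truncated to $|v|\le CL$, has uniform error $C\eta$ \cite[Thm.~5.1]{TW}. This gives a sum of $\bigO(L^2)$ Gaussians $a_ve^{-s^2/(2w_v^2)}$, with
\[
w_v=\ell_le^{v/2}/\sqrt{\nu_l},\qquad 0<a_v\le C\min(1,w_v)^{2\nu_l},\qquad \textstyle\sum_va_v\le C .
\]
Next use the identity
\[
e^{-(s-s')^2/(2w^2)}=\sqrt{2/\pi}\int_\R e^{-(s/w-u)^2}e^{-(s'/w-u)^2}\,du .
\]
Replace the integral by the trapezoid sum over $u\in L^{-1}\Z$, and set the factor $e^{-(s/w-u)^2}$ to zero when $|s/w-u|>L$. Poisson summation bounds the first error by $C\eta$, and the Gaussian tail bounds the second by $C\eta$. So each $v$ contributes $\bigO(L^2)$ nonzero features at a point, whose squares sum to at most $Ca_v$. On all of $[0,1]$ it contributes $\bigO(L^2)/\min(1,w_v)$ features.

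Take tensor products over the $d$ coordinates. The features fall into $L^{\bigO(1)}$ groups indexed by $(v_1,\dots,v_d)$. For the last claim, remove the groups with $\prod_l\min(1,w_{v_l})\ge V$.
\end{proof}

Let $\Phi$ have rows $\phi(x_n)\tran$, omitting features that vanish at all data points. The weight-space form of regression is
\begin{equation}\label{ws}
(\Phi\tran\Phi+\sigma^2I)w=\Phi\tran y,\qquad \tilde\mu(x)=\phi(x)\tran w .
\end{equation}
The stability theorem of \cite[Sec.~4.3]{GRB} bounds the effect of a uniform kernel error $C\eta$ by
\begin{equation}\label{stab}
|\tilde\mu(x)-\mu(x)|\le\bigl(N^2\sigma^{-4}+N\sigma^{-2}\bigr)\,C\eta\,\|y\|_2/\sqrt N .
\end{equation}
For bounded data, and inverse polynomial noise and tolerance, it is thus enough to take $\eta=N^{-\bigO(1)}$. Then $\|\phi(x)\|_2^2\le2$, and the matrix in \eqref{ws} has $\tO(N)$ nonzero entries. It can be formed in $\tO(N)$ operations by sorting the feature indices. The next two sections show that this sparse system is, in the worst case, no easier than any other.

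\section{Encoding a matrix in a point set}\label{s:enc}

All points will lie in the plane of the first two coordinates, so we take $d=2$. Put
\begin{equation}\label{mtheta}
m_l=\lceil\nu_l\rceil,\qquad \nu_+=\nu_1+\nu_2,\qquad \theta=\min_{l=1,2}(\nu_l-m_l+1).
\end{equation}
Note that $0<\theta\le\min(1,\nu_1,\nu_2)$. A real vector $\alpha$ indexed by points acts on functions by $\alpha(g)=\sum_e\alpha_eg(e)$, and $\one_e$ denotes the unit vector at the point $e$.

\subsection{Lines and cells}\label{s:lines}

Let $A$ be an $n\times p$ matrix with entries in $\{0,\pm1\}$, no zero row, and $z\ge\max(p,2)$ nonzero entries. Let $0<\delta\le1/4$. Number the $q_i$ nonzero entries of row $i$ by $r=0,\dots,q_i-1$, and write $r'=(r+1)\bmod q_i$. If entry number $r$ is $A_{ij}$, create the two points
\[
e^+_{ir}=\Bigl(i+\frac{\delta r}{z},\ j+\delta\,\frac{1+A_{ij}}2\Bigr),\qquad
e^-_{ir}=\Bigl(i+\frac{\delta r'}{z},\ j+\delta\,\frac{1-A_{ij}}2\Bigr).
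\]
These $2z$ distinct points form the \emph{template} $E$. The target template $E_*$ consists of $(0,j)$ and $(0,j+\delta)$ for $j=1,\dots,p$.

A \emph{cell} is a square $[i,i+\delta]\times[j,j+\delta]$ with integer $i,j$. The \emph{defect} $D(\alpha)$ of a vector on $E\cup E_*$ is the largest absolute value of its sum over a horizontal line, a vertical line or a cell. We call $\alpha$ \emph{balanced} if $D(\alpha)=0$. Define
\begin{equation}\label{gamma}
\gamma_i=\sum_{r=0}^{q_i-1}\bigl(\one_{e^+_{ir}}-\one_{e^-_{ir}}\bigr),\qquad
\zeta_j=\one_{(0,j+\delta)}-\one_{(0,j)} .
\end{equation}
These vectors sum to zero on every vertical line and every cell. On the horizontal lines at heights $j+\delta$ and $j$, the sums of $\gamma_i$ are $A_{ij}$ and $-A_{ij}$. Therefore
\begin{equation}\label{bal}
\sum_jv_j\zeta_j-\sum_it_i\gamma_i\ \text{ is balanced}\quad\Longleftrightarrow\quad v=A\tran t .
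\end{equation}
The next lemma is a stable converse.

\begin{lem}\label{l:comb}
Let $\beta$ be a vector on $E$, and let $t_i$ be its entry at $e^+_{i0}$. Then
\[
\Bigl\|\beta-\sum_it_i\gamma_i\Bigr\|_\infty\le2zD(\beta),\qquad \|A\tran t\|_\infty\le3z^2D(\beta).
\]
\end{lem}

\begin{proof}
The points $e^+_{ir}$ and $e^-_{ir}$ are alone in their cell, and $e^-_{ir}$ and $e^+_{ir'}$ are alone on their vertical line. So along the path $e^+_{i0},e^-_{i0},e^+_{i1},\dots$, consecutive entries of $\beta$ are opposite up to an error $D(\beta)$. The path has fewer than $2z$ steps, which gives the first bound. The number $(A\tran t)_j$ is the sum of $\sum_it_i\gamma_i$ over the line at height $j+\delta$. That line holds at most $z$ points, so $|(A\tran t)_j|\le D(\beta)+2z^2D(\beta)$.
\end{proof}

The following picture motivates the construction, though we shall not rely on it. On a tiny copy of the template, a rough separable field is close to a sum of three terms: a function of $x^{(1)}$, a function of $x^{(2)}$, and a function that is constant on cells. Let $u_j$ be the increment of the second term between heights $j$ and $j+\delta$. Then $\gamma_i(f)\approx(Au)_i$ and $\zeta_j(f)\approx u_j$. The data reveal $Au$, and prediction at the targets must recover $u$.

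\subsection{Placement in the unit square}\label{s:place}

A smoother field must be differenced before it behaves in this way, so we use $m_1m_2$ copies of the template. Fix an integer $Q\ge\max(\nu_+/\theta,m_1,m_2)$. Let
\begin{equation}\label{scales}
0<\lambda\le\frac1{8z},\qquad T=(\delta/z)^Q .
\end{equation}
For each integer pair $h=(h_1,h_2)$ with $0\le h_l<m_l$, define
\[
\Pi_h(e)=T(h+\lambda e).
\]
The data points and targets are
\[
X=\bigcup_h\Pi_h(E),\qquad X_*=\bigcup_h\Pi_h(E_*),\qquad N=|X|=2m_1m_2z .
\]
Since $\lambda e\in[0,1/4]^2$, the copies are disjoint and lie in $[0,1]^2$. Also $|X_*|\le N$. A vector $\alpha$ on $E\cup E_*$ \emph{lifts} to the vector $\alpha^\sharp$ on $X\cup X_*$ with entries
\begin{equation}\label{lift}
\alpha^\sharp_{\Pi_h(e)}=(-1)^{h_1+h_2}\binom{m_1-1}{h_1}\binom{m_2-1}{h_2}\,\alpha_e .
\end{equation}
When $\nu_1,\nu_2\le1$ there is a single copy, and lifting only rescales the locations.

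\section{Variance analysis}\label{s:var}

We use the convention $k(x)=\int\hat k(\xi)e^{2\pi\ii\langle\xi,x\rangle}d\xi$. The only property of the kernel needed in this section is
\begin{equation}\label{spec}
c\prod_{l=1}^2(1+|\xi_l|)^{-2\nu_l-1}\ \le\ \hat k(\xi)\ \le\ C\prod_{l=1}^2(1+|\xi_l|)^{-2\nu_l-1}.
\end{equation}
It holds for \eqref{sep} because the transform of $\mathcal M_{\nu,\ell}$ is a multiple of $(2\nu+4\pi^2\ell^2\xi^2)^{-\nu-1/2}$. The prior standard deviation of $\beta(f)$ is denoted by $\|\beta\|_k$, so that
\[
\|\beta\|_k^2=\int|\hat\beta(\xi)|^2\,\hat k(\xi)\,d\xi,\qquad \hat\beta(\xi)=\sum_x\beta_xe^{-2\pi\ii\langle\xi,x\rangle}.
\]
For $\beta$ supported on $X$ this is $\beta\tran K\beta$.

\subsection{Balanced vectors have small variance}

\begin{lem}\label{l:up}
If $\alpha$ is a balanced vector on $E\cup E_*$, then
\[
\|\alpha^\sharp\|_k\le C\,T^{\nu_+}\delta^{\theta/2}\,(1+\log(1/T))\,\|\alpha\|_1 .
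\]
\end{lem}

\begin{proof}
Put $u_l=\min(1,|T\xi_l|)$ and $U_l=\max(1,|T\xi_l|)$. By \eqref{lift},
\[
\widehat{\alpha^\sharp}(\xi)=\prod_{l=1}^2\bigl(1-e^{-2\pi\ii T\xi_l}\bigr)^{m_l-1}\cdot\alpha(G),\qquad
G(x)=\prod_{l=1}^2\bigl(e^{-2\pi\ii T\lambda\xi_lx^{(l)}}-1\bigr).
\]
Here subtracting $1$ from each exponential changes nothing, because all line sums of $\alpha$ vanish. On the cells that meet $E\cup E_*$, the $l$th factor of $G$ has modulus at most $2\pi u_l$. Within one cell it varies by at most $2\pi\delta u_lU_l$. Since the cell sums vanish, we may also subtract from $G$ a constant on each cell. Hence
\[
|\alpha(G)|\le C\|\alpha\|_1\,u_1u_2\min(1,\delta U_1U_2).
\]
Using $\min(1,s)^2\le s^\theta$ and \eqref{spec}, we get
\begin{equation}\label{integrals}
\|\alpha^\sharp\|_k^2\le C\|\alpha\|_1^2\,\delta^\theta\prod_{l=1}^2\int_\R u_l^{2m_l}U_l^\theta(1+|\xi_l|)^{-2\nu_l-1}d\xi_l .
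\end{equation}
The range $|\xi_l|>1/T$ contributes at most $CT^{2\nu_l}$ to the $l$th integral, since $\theta<2\nu_l$. On the remaining range $u_l^{2m_l}\le|T\xi_l|^{2\nu_l}$, so it contributes at most $CT^{2\nu_l}(1+\log(1/T))$.
\end{proof}

\subsection{Vectors of small variance are nearly balanced}

For a vector $\beta$ on $X$, let $\beta^h$ be its restriction to the copy $\Pi_h(E)$, viewed as a vector on $E$. The point of the next bound is that $\delta$ enters only through the factor $T^{\nu_+}$, which also appears in Lemma~\ref{l:up}.

\begin{lem}\label{l:low}
For every vector $\beta$ on $X$ and every $h$,
\[
D(\beta^h)\le C\lambda z\,\|\beta\|_1+C(T\lambda)^{-\nu_+}\|\beta\|_k .
\]
\end{lem}

\begin{proof}
For $g\in C_c^\infty(\R)$ write $|g|_\nu^2=\int|\hat g(\xi)|^2(1+|\xi|)^{2\nu+1}d\xi$. Fourier inversion, Cauchy--Schwarz and \eqref{spec} give
\begin{equation}\label{test}
|\beta(g_1\otimes g_2)|\le C\,|g_1|_{\nu_1}|g_2|_{\nu_2}\|\beta\|_k .
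\end{equation}
Fix a smooth $\psi$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. A \emph{bump of width} $w\le1$ is a translate of $\psi(\cdot/w)$. By scaling, its norm $|\cdot|_\nu$ is at most $Cw^{-\nu}$.

\emph{Cells.} Take bumps of width $T\lambda$ in both coordinates, centered at $\Pi_h(i,j)$. Their product is $1$ on the image of that cell and $0$ at all other points of $X$. By \eqref{test}, each cell sum of $\beta^h$ is at most $C(T\lambda)^{-\nu_+}\|\beta\|_k$ in absolute value.

\emph{Horizontal lines.} Distinct values of either coordinate on $X$ differ by at least $T\lambda\delta/z$. Let $g_2$ be a bump of this width, centered at the height of the given line in copy $h$. It selects that line in all the copies $(h_1',h_2)$, $0\le h_1'<m_1$. To single out copy $h$, let $P$ be the polynomial of degree $m_1-1$ that is $1$ at $h_1$ and $0$ at the other integers in $[0,m_1-1]$. Put $g_1(s)=\chi(s)P(s/T)$, where $\chi\in C_c^\infty(\R)$ is fixed and equals $1$ on $[0,1]$. Then $|g_1|_{\nu_1}\le CT^{1-m_1}$, and $g_1=P(h_1')+\bigO(\lambda z)$ on the copy $(h_1',h_2)$. So the line sum of $\beta^h$ differs from $\beta(g_1\otimes g_2)$ by at most $C\lambda z\|\beta\|_1$. Moreover
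\[
|g_1|_{\nu_1}|g_2|_{\nu_2}\le C\,T^{-\nu_+}\lambda^{-\nu_2}\cdot T^{\nu_1-m_1+1}(\delta/z)^{-\nu_2}\le C(T\lambda)^{-\nu_+},
\]
because $T^{\nu_1-m_1+1}\le T^\theta\le(\delta/z)^{\nu_+}$ by \eqref{mtheta} and \eqref{scales}. Now apply \eqref{test}.

\emph{Vertical lines} are treated by exchanging the coordinates.
\end{proof}

\subsection{Choice of the parameters $\lambda$ and $\delta$}

\begin{pro}[Variance gap]\label{p:gap}
Let $k$ satisfy \eqref{spec} and let $A$ be as in Section~\ref{s:lines}. Suppose that $\kappa\ge1$ and $s\ge1$ are such that
\begin{equation}\label{inj}
\|t\|_\infty\le\kappa\|A\tran t\|_\infty\quad\text{for all $t\in\R^n$ with at most $s$ nonzero entries.}
\end{equation}
Let $0<\eps<1$. One can choose $\lambda,\delta,T$ and a number $\tau$, all in $[(\eps/(\kappa z))^{C},1]$ and depending only on $k,z,\kappa,\eps$, such that:

i) $\|\beta\|_k\ge\tau\|\beta\|_2$ for every vector $\beta$ on $X$ with at most $s$ nonzero entries;

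ii) $\|\alpha^\sharp\|_k\le\eps\tau\|\alpha\|_1$ for every balanced vector $\alpha$ on $E\cup E_*$.
\end{pro}

\begin{proof}
Let $\beta$ be as in i). Apply Lemma~\ref{l:comb} to each $\beta^h$. The resulting $t$ has at most $s$ nonzero entries, so \eqref{inj} gives $\|\beta^h\|_\infty\le5\kappa z^2D(\beta^h)$. By Lemma~\ref{l:low} and $N\le Cz$,
\[
\|\beta\|_\infty\le C\kappa z^4\lambda\,\|\beta\|_\infty+C\kappa z^2(T\lambda)^{-\nu_+}\|\beta\|_k .
\]
Let $\lambda$ be the largest power of two below $c/(\kappa z^4)$. For small $c$ the first term can be absorbed on the left, and
\[
\|\beta\|_2\le C\kappa z^{5/2}(T\lambda)^{-\nu_+}\|\beta\|_k\le\lambda^{-1}(T\lambda)^{-\nu_+}\|\beta\|_k .
\]
This proves i) with $\tau=\lambda(T\lambda)^{\nu_+}$, whatever the value of $\delta$.

By \eqref{scales}, $1+\log(1/T)\le Cz\delta^{-\theta/4}$. Lemma~\ref{l:up} therefore gives
\[
\|\alpha^\sharp\|_k\le Cz\,\delta^{\theta/4}\lambda^{-1-\nu_+}\,\tau\|\alpha\|_1 .
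\]
To get ii), let $\delta$ be the largest power of two below $(c\,\eps\lambda^{1+\nu_+}/z)^{4/\theta}$. All four parameters are at least a fixed power of $\eps/(\kappa z)\le1/2$.
\end{proof}

\begin{rmk}[Other space--time kernels]\label{r:other}
The proposition holds for any stationary kernel whose restriction to some coordinate plane satisfies \eqref{spec}. An example is an isotropic Mat\'ern kernel in space times a Mat\'ern kernel in time. It also holds for the nonseparable kernels of Gneiting \cite{Gn},
\[
k(x,t)=\omega^{-q}\mathcal M_{\nu_1,\ell}\bigl(|x|/\omega^{b/2}\bigr),\qquad\omega=1+|t|^{2\nu_2},\quad x\in\R^{d-1},
\]
with $0<\nu_2<1$, $0\le b\le1$ and $q>b(d-1)/2$. To see this, restrict $x$ to a line and transform in $x$. The result is a multiple of $\omega^{b/2-q}(1+c\,\xi_1^2\omega^b)^{-\nu_1-1/2}$, which is completely monotone in $\omega$. So it equals its value at $t=0$ times $\E\,e^{-S|t|^{2\nu_2}}$, for a random variable $S>0$. Differentiating at $\omega=1$ gives $\E S\ge q-b/2$ and $\E S^2\le C$, uniformly in $\xi_1$. Thus $S\in[c,C]$ with probability at least $c$. The transform of $e^{-S|t|^{2\nu_2}}$ is a stable density, comparable to $\min(S^{-1/(2\nu_2)},S|\xi_2|^{-2\nu_2-1})$ \cite{BG}. Averaging over $S$ gives \eqref{spec}, except that the upper bound has $|\xi_2|$ in place of $1+|\xi_2|$. This does not affect the estimate of \eqref{integrals}, since $m_2>\nu_2$.
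\end{rmk}

\section{The complexity of regression}\label{s:equiv}

For a constant $a\ge1$ we define two problems.
\begin{itemize}
\item $\SP(a)$. The input is a nonsingular integer matrix $A$ with $z\ge2$ nonzero entries, such that $|A_{ij}|\le z^a$ and $\|A^{-1}\|_2\le z^a$, and a vector $b$ with $\|b\|_\infty\le1$. The output is $A^{-1}b$, with error at most $z^{-a}$ in each entry.
\item $\GP(a)$. The input consists of $N\ge2$ data points and at most $N$ targets in $[0,1]^d$, data with $\|y\|_\infty\le1$, and $\sigma\in[N^{-a},1]$. The output is $\mu$ at each target, with error at most $N^{-a}$.
\end{itemize}

We begin with a standard normalization; compare \cite{Itai,KZ}.

\begin{lem}\label{l:pm}
In $\tO(z)$ operations an instance of $\SP(a)$ can be turned into a nonsingular system with coefficients in $\{0,\pm1\}$ whose solution contains $A^{-1}b$. The new matrix has between $z$ and $\bigO(z\log z)$ nonzero entries, the entries of its inverse are at most $z^{\bigO(1)}$ in size, and the right-hand side is $b$ padded with zeros.
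\end{lem}

\begin{proof}
Let $B=\lceil a\log_2z\rceil$. Introduce unknowns $u_{j,0},\dots,u_{j,B}$ and $v_{j,0},\dots,v_{j,B-1}$, with the equations
\[
v_{j,l}-u_{j,l}=0,\qquad u_{j,l+1}-u_{j,l}-v_{j,l}=0 .
\]
These force $u_{j,l}=2^lu_{j,0}$. In the original equations, expand $|A_{ij}|$ in binary and replace $2^lu_j$ by $u_{j,l}$. The system is square and nonsingular. For an arbitrary right-hand side with entries in $[-1,1]$, induction gives $|u_{j,l}-2^lu_{j,0}|\le2^{l+1}$. So $A$ maps the vector $(u_{j,0})_j$ to a vector of size $z^{\bigO(1)}$, and all unknowns have size $z^{\bigO(1)}$.
\end{proof}

\subsection{Equivalence with sparse linear systems}

\begin{algorithm}[Solving $Au=b$ by GP regression]\label{alg}\mbox{}
\begin{enumerate}
\item Apply Lemma~\ref{l:pm}. From now on $A$, $b$, $z$ and the order $n$ refer to the new system. Let $\kappa=z^{\bigO(1)}$ be at least $\max(1,\sum_{i,j}|(A^{-1})_{ji}|)$.
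\item Build $X$ and $X_*$ with the parameters of Proposition~\ref{p:gap}, taking $s=N$ and $\eps$ a sufficiently small power of $1/z$. Set $\sigma=\eps\tau$.
\item Define data $y^b$ equal to $b_i$ at $\Pi_{(0,0)}(e^+_{i0})$, $i=1,\dots,n$, and zero elsewhere.
\item Compute the posterior mean $\mu$ on $X_*$, and return $u_j=\zeta_j^\sharp(\mu)$, $j=1,\dots,n$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Equivalence]\label{t:main}
Fix a kernel \eqref{sep} with $d\ge2$. For every $a\ge1$ there is an $a'$ such that:

i) $\SP(a)$ can be solved with $\tO(z)$ operations and one call to $\GP(a')$ on $\bigO(z\log z)$ points;

ii) $\GP(a)$ can be solved with $\tO(N)$ operations and one call to $\SP(a')$ with $\tO(N)$ nonzero entries.

Part i) also holds for the kernels of Remark~\ref{r:other}.
\end{theorem}

\begin{proof}
i) We analyze Algorithm~\ref{alg}. Our choice of $\kappa$ gives \eqref{inj} for all $t$, so Proposition~\ref{p:gap} yields
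\begin{equation}\label{floor}
\Sigma\succeq\tau^2I .
\end{equation}
Let $F$ be $f$ plus independent $\mathcal N(0,\sigma^2)$ noise on $X\cup X_*$, and let $Y$ be its restriction to $X$. For a data vector $y$ define
\[
L_j(y)=\sum_i(A^{-1})_{ji}\,\gamma_i^\sharp(y),\qquad\text{so that}\qquad L(y^b)=A^{-1}b .
\]
By \eqref{bal}, the vector $\alpha=\zeta_j-\sum_i(A^{-1})_{ji}\gamma_i$ is balanced, and $\|\alpha\|_1\le4z\kappa$. Consider the centered Gaussian variable
\[
Z_j:=\alpha^\sharp(F)=\zeta_j^\sharp(F)-L_j(Y).
\]
Its standard deviation is at most
\begin{equation}\label{Delta}
\|\alpha^\sharp\|_k+\sigma\|\alpha^\sharp\|_2\le\Delta:=C\eps z\kappa\tau .
\end{equation}
If $g=\operatorname{Cov}(Y,Z_j)$, then $\E[Z_j\mid Y=y]=g\tran\Sigma^{-1}y$ and $g\tran\Sigma^{-1}g\le\operatorname{Var}Z_j$. Cauchy--Schwarz and \eqref{floor} now give
\[
\bigl|\zeta_j^\sharp(\mu)-(A^{-1}b)_j\bigr|=\bigl|\E[Z_j\mid Y=y^b]\bigr|\le\Delta\,\|b\|_2/\tau\le C\eps z^{3/2}\kappa .
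\]
For a suitable $\eps=z^{-\bigO(1)}$ this is below half the required tolerance. Then $\sigma\ge N^{-\bigO(1)}$. Since $\|\zeta_j^\sharp\|_1\le C$, an error $N^{-a'}$ in $\mu$ is harmless for large $a'$.

ii) Use \eqref{ws}, with $\eta=N^{-\bigO(1)}$ chosen according to \eqref{stab}. The matrix has $\tO(N)$ nonzero entries and spectrum in $[\sigma^2,2N+1]$. Multiply it by a large enough power of $N$, round its entries to integers, and divide the right-hand side by $2N$. After these scalings are undone, the solution has changed by an arbitrarily small power of $1/N$. Appending an identity block of order $N$ ensures $z\ge N$. The result is an instance of $\SP(a')$ for large $a'$.
\end{proof}

The analysis in i) is valid for every $\sigma\in[0,\eps\tau]$. Noise-free interpolation is therefore hard as well.

\subsection{Data drawn from the model}

The vector $y^b$ is not a plausible sample from \eqref{model}, but it can be hidden inside one. By a \emph{contrast} we mean a prescribed linear combination of at most $2m_1m_2$ values of $f$. For the exponential kernel we only need differences of two values.

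Consider an algorithm that receives $N$ data points, a noise level, at most $N$ contrasts, and data drawn from \eqref{model}. Call it \emph{$a$-adequate} if, with probability at least $2/3$ over the model and its own randomness, it estimates every contrast to within $N^a$ times its posterior standard deviation. This is a weak requirement. For $a\ge1$ and large $N$ it is met by the posterior mean, and also by a single posterior sample.

\begin{theorem}[Well-specified data]\label{t:model}
Fix a kernel \eqref{sep} with $d\ge2$, and let $a\ge1$. Then $\SP(a)$ can be solved, with probability at least $0.6$, by $\tO(z)$ operations and one call to any $a$-adequate algorithm. The call has $N=\bigO(z\log z)$ and $\sigma\ge N^{-\bigO(1)}$.
\end{theorem}

\begin{proof}
Keep the notation of the previous proof, and take the contrasts $\zeta_j^\sharp(f)$. The predictor $L_j(Y)$ shows that their posterior standard deviations are at most $\Delta$. By \eqref{Delta} and Chebyshev's inequality, each of the bounds
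\begin{equation}\label{cheb}
\max_j|\zeta_j^\sharp(f)-L_j(Y)|\le10\sqrt n\,\Delta,\qquad
\max_j|\zeta_j^\sharp(F)-L_j(Y)|\le10\sqrt n\,\Delta
\end{equation}
holds with probability at least $0.99$. Let $v(y)$ be the output of the algorithm on data $y$. For $y=Y$, the event
\begin{equation}\label{good}
\|v(y)-L(y)\|_\infty\le(N^a+10\sqrt n)\,\Delta
\end{equation}
thus has probability at least $2/3-0.01$. This event depends only on $y$ and on the algorithm's randomness.

Put $\rho=\tau/(50\sqrt n)$ and $Y'=Y+\rho y^b$. By \eqref{floor} and Pinsker's inequality, the laws of $Y$ and $Y'$ differ by at most $\rho\|b\|_2/(2\tau)\le0.01$ in total variation. So \eqref{good} holds for $y=Y'$ with probability at least $2/3-0.02$. Since $L(Y')=L(Y)+\rho A^{-1}b$, the second bound in \eqref{cheb} shows that, with probability at least $2/3-0.03$,
\[
\max_j\Bigl|\frac{v_j(Y')-\zeta_j^\sharp(F)}\rho-(A^{-1}b)_j\Bigr|
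\le(N^a+20\sqrt n)\frac\Delta\rho\le\eps\,z^{\bigO(1)} .
\]
The exponent on the right does not depend on $\eps$, so a suitable $\eps=z^{-\bigO(1)}$ meets the tolerance.

It remains to generate $F$. Use $\phi(x)\tran w$ from Lemma~\ref{l:fac}, with $w$ standard Gaussian, and add the noise. This takes $\tO(N)$ operations. The true covariance of $F$ is at least $\sigma^2I$, and the simulated one differs from it by at most $CN\eta$ in Frobenius norm. For $\eta=c\sigma^2/N$ the two laws are within $0.01$ in total variation.
\end{proof}

\subsection{Moderate noise}

The noise in these theorems cannot be taken large. We show this with known tools: row sampling by leverage scores \cite{SS}, refined along a decreasing sequence of ridge parameters as in \cite{KLMMS}.

\begin{theorem}\label{t:easy}
Fix a kernel \eqref{sep} and put $\nu=\min_l\nu_l$. With probability at least $1-1/N$, $\GP(a)$ can be solved in
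\[
\tO\bigl(N+(N/\sigma^2)^{2/(2\nu+1)}\bigr)
\]
operations of exact arithmetic. This is $\tO(N)$ when $\sigma^2\ge N^{1/2-\nu}$.
\end{theorem}

\begin{proof}
We solve \eqref{ws}. Let $R=(N/\sigma^2)^{1/(2\nu+1)}$, $\phi_n=\phi(x_n)$ and $H_t=\Phi\tran\Phi+tI$. By Lemma~\ref{l:fac} with $V=1/R$, the matrix $\Phi\Phi\tran$ is a sum of two positive semidefinite matrices, one of rank $\tO(R)$ and one of trace $\tO(NR^{-2\nu})=\tO(\sigma^2R)$. For $t\ge\sigma^2$, Weyl's inequalities then give
\begin{equation}\label{lev}
\sum_n\phi_n\tran H_t^{-1}\phi_n=\operatorname{tr}\bigl[\Phi\Phi\tran(\Phi\Phi\tran+tI)^{-1}\bigr]=\tO(R).
\end{equation}

Suppose that the summands in \eqref{lev} are known within a constant factor. Keep row $n$ independently with a probability $p_n$ that is a large multiple of $\log N$ times its estimated summand, capped at $1$. Set $\tilde H_t=tI+\sum_{\rm kept}\phi_n\phi_n\tran/p_n$. By the matrix Chernoff bound \cite{Tr}, with high probability $\frac12H_t\preceq\tilde H_t\preceq2H_t$, and only $\tO(R)$ rows are kept. Outside a principal block with $\tO(R)$ nonzero entries, $\tilde H_t$ equals $tI$. So exact CG applies $\tilde H_t^{-1}$ in $\tO(N+R^2)$ operations.

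Write $\tilde H_t=B\tran B$, where $B$ stacks the rescaled kept rows and $\sqrt t\,I$. Then $\phi_n\tran\tilde H_t^{-1}\phi_n=\|B\tilde H_t^{-1}\phi_n\|_2^2$. Computing $\tilde H_t^{-1}B\tran g$ for $\bigO(\log N)$ standard Gaussian vectors $g$ estimates all these norms within a factor $2$, with high probability. Since $\frac12H_t\preceq H_{t/2}\preceq H_t$, this gives the summands for $t/2$ within a constant factor.

Start from the least $t=2^j\sigma^2\ge2N$, where $\tilde H_t=tI$ will do. After $\bigO(\log N)$ halvings we have $\tilde H_{\sigma^2}$. With this preconditioner, $\bigO(\log N)$ CG steps solve \eqref{ws} to the required accuracy.
\end{proof}

\section{Unconditional bounds for structured approximations}\label{s:struct}

We now take for $A\tran$ the check matrix of an expander code. The linear combinations of the data with very small variance are then close to codewords, and codewords are not sparse.

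\begin{theorem}[No screening and no compression]\label{t:struct}
Fix a kernel \eqref{sep} with $d\ge2$, or one of those in Remark~\ref{r:other}. There is a constant $c_0>0$ with the following property. For every $a\ge1$ and infinitely many $N$, there are $N$ points in $[0,1]^d$ and a number $\sigma_0\ge N^{-\bigO(1)}$ such that, for all $0\le\sigma\le\sigma_0$:

i) For at least $c_0N/2$ indices $j$, the variance of $y_j$ given any set of at most $c_0N-1$ other observations is at least $N^a$ times its variance given all the others.

Moreover, every symmetric matrix $\tS$ with $N^{-a}\Sigma\preceq\tS\preceq N^a\Sigma$ satisfies the following.

ii) The inverse $\tS^{-1}$ has at least $c_0^2N^2/2$ nonzero entries.

iii) Any matrix $U$ with $\tS^{-1}=UU\tran$ has at least $c_0^2N^2$ nonzero entries.

iv) For any partition of the indices into sets $I$ of size at most $c_0N$, we have $\sum_I\rank\tS_{I^c,I}\ge c_0N$.

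v) If $\tS$ is the covariance of $N$ coordinates of a nondegenerate Gaussian Markov random field, with any number of latent coordinates, then the graph of the field has treewidth at least $c_0^3N/3-1$.
\end{theorem}

\begin{proof}
There are constants $D_0\ge2$ and $c_1\in(0,\frac12]$ with the following property \cite{CRVW}. For each large even $n$ there is a bipartite graph with $n$ left vertices of degree $D_0$ and $n/2$ right vertices, in which every set $S$ of at most $c_1n$ left vertices has at least $\frac34D_0|S|$ neighbors. Let $A$ be its $n\times n/2$ adjacency matrix. By \cite[Thm.~1]{BGIKS}, $\|A\tran t\|_1\ge\frac12D_0\|t\|_1$ whenever $t$ has at most $c_1n$ nonzero entries. So \eqref{inj} holds with $s=c_1n$ and $\kappa=n$.

Apply Proposition~\ref{p:gap} with $\eps=N^{-a-2}$. Set $\sigma_0=\eps\tau$ and $c_0=c_1/(2m_1m_2D_0)$, so that $s=c_0N$. Call a vector \emph{sparse} if it has at most $c_0N$ nonzero entries. Let
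\[
W=\Bigl\{\Bigl(\sum_it_i\gamma_i\Bigr)^\sharp:\ A\tran t=0\Bigr\}.
\]
The $\gamma_i$ have disjoint supports, so $\dim W\ge n/2\ge c_0N$. Each $\beta\in W$ is the lift of a balanced $\alpha$ by \eqref{bal}, and $\|\alpha\|_1\le\sqrt N\|\beta\|_2$. Hence
\begin{equation}\label{gap0}
\beta\tran\Sigma\beta\ge\tau^2\|\beta\|_2^2\quad(\beta\text{ sparse}),\qquad
\beta\tran\Sigma\beta\le2N\eps^2\tau^2\|\beta\|_2^2\quad(\beta\in W).
\end{equation}
With $\Lambda=N^{-a}\tau^2$, it follows that
\begin{equation}\label{gap}
\beta\tran\tS\beta\ge\Lambda\|\beta\|_2^2\quad(\beta\text{ sparse}),\qquad
\beta\tran\tS\beta\le\Lambda N^{-2}\|\beta\|_2^2\quad(\beta\in W).
\end{equation}
Write $P=\tS^{-1}$, and take $N$ large.

The diagonal entries of the orthogonal projector onto $W$ lie in $[0,1]$ and sum to at least $c_0N$. So for each $j$ in a set $J$ of at least $c_0N/2$ indices, some unit vector $\beta\in W$ has $\beta_j^2\ge c_0/2$. By Cauchy--Schwarz $\beta_j^2\le P_{jj}\,\beta\tran\tS\beta$, and therefore
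\begin{equation}\label{diag}
P_{jj}\ge\frac{c_0N^2}{2\Lambda}>\frac1\Lambda,\qquad j\in J .
\end{equation}

i) Apply \eqref{diag} with $\tS=\Sigma$. The variance of $y_j$ given all the others is $1/P_{jj}<N^{-a}\tau^2$. The error of a linear predictor that uses at most $c_0N-1$ observations is $\beta\tran y$, with $\beta$ sparse and $\beta_j=1$. By \eqref{gap0} its variance is at least $\tau^2$.

ii) If the $j$th column $p$ of $P$ is sparse, then $P_{jj}=p\tran\tS p\ge\Lambda P_{jj}^2$. By \eqref{diag}, no column with $j\in J$ is sparse.

iii) The columns $u$ of $U$ satisfy $\sum_uu\tran\tS u=\operatorname{tr}(\tS P)=N$. So the squared norms of the sparse columns sum to at most $N/\Lambda$. Suppose that fewer than $c_0N$ columns are not sparse. Then some unit vector $\beta\in W$ is orthogonal to all of them, and $\beta\tran P\beta\le N/\Lambda$. But $\beta\tran P\beta\ge1/(\beta\tran\tS\beta)\ge N^2/\Lambda$, a contradiction.

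iv) If the ranks sum to less than $c_0N$, some unit vector $\beta\in W$ has $\tS_{I^c,I}\beta_I=0$ for every $I$. Then $\beta\tran\tS\beta=\sum_I\beta_I\tran\tS_{I,I}\beta_I\ge\Lambda$, which contradicts \eqref{gap}.

v) Take a rooted tree decomposition of width $w$. Choose a lowest node whose subtree contains more than $c_0N$ remaining data vertices. Put its bag into a set $S$, discard the vertices of that subtree, and repeat. This happens at most $1/c_0$ times, so $|S|\le(w+1)/c_0$. Each component of the graph with $S$ removed contains at most $c_0N$ data vertices.

Partition the data vertices by component, with those in $S$ as singletons. Merge pairs of parts as long as the size stays at most $c_0N$. At the end at most one part has size $\le c_0N/2$, so there are at most $3/c_0$ parts. Given the field on $S$, each part $I$ is independent of the others, and so $\rank\tS_{I^c,I}\le|S|$. By iv), $3(w+1)/c_0^2\ge c_0N$.
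\end{proof}

Part iii) covers Vecchia and sparse inverse Cholesky approximations \cite{Vec,SKO}, with any ordering and any conditioning sets. Part iv), applied at a constant depth of any balanced cluster tree, forces rank $\Omega(N)$ in the formats of \cite{AFGHO,CS}. By part v), every elimination order for such a latent Markov model creates a clique of size $\Omega(N)$, hence quadratic fill-in. In particular this applies to the joint model for weights and data given by Lemma~\ref{l:fac}, although that model has only $\tO(N)$ edges.

\section{Conclusions and generalizations}\label{s:conc}

A separable Mat\'ern kernel in the plane is translation invariant, has a positive smooth spectral density, and admits matrix-vector products in nearly linear time. Nevertheless, low-noise regression with it at arbitrary points has the complexity of general sparse linear algebra. Rough variation along two axes lets distant observations impose almost exact linear relations on one another, and the locations can be chosen to make these relations arbitrary. No choice of Fourier grid or preconditioner can give a subquadratic worst-case guarantee for such kernels without doing the same for general polynomially conditioned sparse systems.

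Several questions remain. We have not optimized the exponent of $\sigma$ in the lower bounds, and the complexity between that level and $\sigma^2=N^{1/2-\nu}$ is open. Our point sets occupy a very small square and have several nested scales. We do not know whether evenly spread points, or regular grids with a constant fraction of missing values, can also be hard. Finally, condition \eqref{spec} is sufficient for hardness, but we have no necessary condition. It would be valuable to characterize, by their spectral densities, the kernels for which low dimension does make regression fast.

\end{document}
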